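# A Time–Space Tradeoff for Blocking and Maximal Flows

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider randomized algorithms that read a network with $V$ vertices and $E$ edges from read-only memory, have $S\ge\log V$ bits of working memory, and print a flow on a write-only stream without retracting any of it. Such an algorithm needs time

$$\Omega\left(E\cdot\min\left\{\frac{V^2}{S^2},\ \frac{E}{S\log V}\right\}\right)$$

to find a blocking flow, a maximal flow, or a flow within any fixed factor of maximal, whenever the minimum exceeds a constant. The bound is unconditional, and it holds on layered networks with ten layers and three distinct capacities.

## 1. Introduction

Dinic's method reduces the maximal flow problem to at most $V$ phases, each of which finds a blocking flow in a layered network. Galil [8] executed a phase in time $O((VE)^{2/3})$ and space $O(E)$. He compared the known algorithms in both resources, and he attributed his gain in time to keeping information that would otherwise be recomputed. We ask how much information *has* to be kept, that is, how far time and space can be improved together. Some consequences of our answer are listed in Table 1.

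**Table 1.** The time for one phase, and the order of the number of bits needed by *any* algorithm that is as fast, in the model described below. A dash means that no bound follows. For the first five rows see [8].

| Solution | Time | Bits, $E=\Theta(V^2)$ | Bits, $E=\Theta(V)$ |
|---|---|---|---|
| Edmonds and Karp | $E^2$ | – | – |
| Dinic | $EV$ | $V^{1/2}$ | – |
| Karzanov | $V^2$ | $V$ | – |
| Cherkasky | $VE^{1/2}$ | $V$ | $V^{1/2}/\log V$ |
| Galil | $(VE)^{2/3}$ | $V$ | $V^{2/3}/\log V$ |
| Sleator and Tarjan [16] | $E\log V$ | $V/\sqrt{\log V}$ | $V/\log^2V$ |
| Goldberg and Tarjan [10] | $E\log(2V^2/E)$ | $V$ | $V/\log^2V$ |

Our model is the branching program. It includes the random access machine with read-only input and a write-only output stream, and it assumes nothing about paths, preflows or data structures. A program prints a flow *additively* if it prints pairs $(e,x)$ with $x\ge0$, and the flow in $e$ is the sum of the amounts printed for $e$. Printing each edge once is a special case, and so is printing a decomposition into paths.

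Throughout, logarithms are to base 2, and $V,E,S$ are integers with $V\le E\le V^2$ and $S\ge\log V$. We put

$$R=\min\left\{\frac{V^2}{S^2},\ \frac{E}{S\log V}\right\}.$$

**Theorem 1.** *For all $\alpha,\beta\in(0,1]$ there is $c>0$ with the following property. Whenever $R\ge1/c$, there is a graph with ten layers, at most $V$ vertices and at most $E$ edges for which the following holds. Suppose that a randomized program with space $S$ and time $T$, given any capacities from $\{1,E,E^2\}$, additively prints with probability at least $\beta$ a legal flow of at least $\alpha$ times the maximal value. Then $T\ge cER$.*

The case $\alpha=1/9$ covers blocking flows. So with $O(\log V)$ bits a phase takes time $\Omega(E^2/\log^2V)$, nearly the time of Edmonds and Karp. In the other direction, $O(V)$ words suffice for time $O(E\log V)$ (Fact 2). Hence, for polynomially bounded integer capacities, the space needed to execute a phase in nearly linear time is $V$, up to logarithmic factors.

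Theorem 1 also applies to the whole maximal flow problem. For such capacities this can now be solved in time $E^{1+o(1)}$ [6], and a recent preprint gives nearly linear expected time [18]. In our model no algorithm with $V^{1-\varepsilon}$ bits can match these times.

Another common output convention allows a program to print the final flow of an edge any number of times. For maximal flows this freedom does not remove the bound.

**Theorem 2.** *For every $\beta\in(0,1]$ there is $c>0$ with the following property. Whenever $R\ge1/c$, there is an acyclic graph with at most $V$ vertices and at most $E$ edges for which the following holds. Suppose that a randomized program with space $S$ and time $T$, given any positive integer capacities at most $E^2$, prints a maximal flow, with repetitions allowed, with probability at least $\beta$. Then $T\ge cER$.*

The earlier superlinear lower bounds that we know for flows restrict the algorithm or its access to the input. Galil [9] constructed networks on which particular algorithms attain their time bounds. Assadi, Chen and Khanna [2] proved bounds for algorithms that read a network with large capacities in sequential passes. Edmonds, Poon and Achlioptas [7] proved superpolynomial time bounds for directed reachability in small space, for automata that move pebbles on the graph. On the positive side, van den Brand, Song and Weng [5] print a flow to high accuracy in space $\tilde O(V^{3/2})$, so the length of the output is not itself an obstacle.

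Tradeoffs for unrestricted programs begin with the work of Borodin and Cook on sorting [4]. The results closest to ours are those of Beame on unique elements [3], of Abrahamson on algebraic problems [1], and of McKay and Williams on non-occurring elements [13]. These bounds on $TS$ are at most quadratic in the input length. A reduction that spends one vertex on each input item therefore gives about $V^2/S$ at best. For dense networks our bound is $V^4/S^2$.

As in [4], we cut the computation into stages, each of which reads a small fraction of the input. The usual next step is to show that one stage cannot print many correct outputs. This works for Theorem 2, but it fails on the networks of Theorem 1. There, a program that has found a few edges of large capacity can legally saturate a great many edges at once.

Its difficulty is to avoid saturating them *again* in later stages. We show that a stage which prints much flow must put a disproportionate share of it on edges that can be reached in many ways. Those edges are rare, and they have no room for this share. The idea of comparing inputs with one witness and inputs with several comes from work on set disjointness [12, 15].

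Section 2 defines the model. Section 3 gives a construction common to both theorems, which are proved in Sects. 4 and 5. A glossary is given in the appendix.

## 2. Preliminaries

A *network* is a directed graph without parallel edges, with a source $s$, a sink $t$ and positive capacities. A *legal flow* is nonnegative, respects the capacities, and is conserved at all vertices other than $s$ and $t$. As in [8], a *maximal flow* is a legal flow of largest value.

In a *layered* network every edge goes from one layer to the next, the first layer is $\{s\}$, and the last is $\{t\}$. A legal flow is *blocking* if it saturates an edge on every path from $s$ to $t$.

**Fact 1.** In a network with ten layers, a blocking flow has at least $1/9$ of the maximal value.

*Proof.* The saturated edges meet every path from $s$ to $t$, so their total capacity is at least the maximal value. It is also at most the sum of the flows in all edges, which is nine times the value of the blocking flow. □

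The graph will be fixed and known to the program, so only the capacities are input. A *deterministic program with space $S$ and time $T$* makes $T$ steps from a fixed initial state. Before each step it is in one of at most $2^S$ states. The step number and the state determine an edge, whose capacity is read. The step number, the state and the answer then determine the next state and a finite list of pairs to print. All other computation is free.

A *randomized program* is a probability distribution on deterministic programs. Thus random bits are free and may be reread. Since $\beta$ is arbitrary, our bounds extend to expected time by stopping long runs.

Additive printing was defined in Sect. 1. A program prints $f$ *with repetitions* if every printed pair has the form $(e,f(e))$, and every edge with $f(e)>0$ is printed at least once.

**Fact 2.** A blocking flow can be printed, each edge at most once, by a random access machine in time $O(E\log V)$ with $O(V)$ words of working memory.

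This is just the algorithm of Sleator and Tarjan [16]. At any moment, at most one edge leaving a given vertex is in their dynamic forest. The edges before it in the vertex's list have their final flow, and those after it have none. We print the flow of an edge when it leaves the forest, or at termination. Only the forest and one list pointer per vertex need to be stored.

We use the inequality $\binom NK\le(3N/K)^K$ and the following form of Chernoff's bound [14, Theorem 4.4].

**Fact 3.** If $X$ is a sum of independent 0–1 variables and $x\ge6\,\mathbf E X$, then $\Pr[X\ge x]\le2^{-x}$.

## 3. The Common Construction

The construction depends on a real number $\lambda>0$ and on integers $d\ge26$ and $C\ge1$. These are chosen in Sects. 4 and 5 as functions of $\alpha$ and $\beta$ alone. Hidden constants may depend on $\alpha$ and $\beta$. We assume that $R$, and hence $V$ and $E$, is sufficiently large in terms of them. Put

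$$q=CS,\qquad K=d^2q,\qquad \rho=\left\lfloor\frac{\sqrt R}{20d^2C}\right\rfloor,\qquad N=K\rho,$$

$$\ell=\lceil\log(3d\rho)\rceil,\qquad r=d\ell,\qquad k=rq.$$

Then $\rho^2=\Theta(R)$, and we may assume $\rho\ge2d$. We have $6d\rho\le V$ and $\ell\le d\rho$. Together with the definition of $R$, this gives

$$\ell\le\log V\le K,\qquad k\le N\le V/20,\qquad 2K\ell\rho^2\le E/20.\tag{1}$$

We take $N$ objects called *ports* and $k$ objects called *groups*. Two standard random choices connect them.

**Lemma 3.1.** *There is a set $H$ of $m$ ordered pairs of ports, with $K\ell\rho^2/2\le m\le2K\ell\rho^2$, such that any set of at most $K$ ports contains both ends of at most $\Delta=6K\ell$ pairs of $H$.*

*Proof.* Include each of the $N^2$ ordered pairs independently with probability $\ell/K$. The expected size of $H$ is $K\ell\rho^2$. By Chebyshev's inequality, the bounds on $m$ fail with probability at most $4/(K\ell\rho^2)$.

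A set of $K$ ports contains $K\ell$ pairs in expectation, and there are at most $(3\rho)^K\le2^{K\ell}$ such sets. By Fact 3, the probability that one of them contains more than $\Delta$ pairs is at most $2^{-5K\ell}$. The two failure probabilities sum to less than 1. □

From Lemma 3.1, (1) and $\rho\ge 2d$ we get

$$m/\Delta\ge\rho^2/12,\qquad Nr\le m\le E/20.\tag{2}$$

**Lemma 3.2.** *Each port $u$ can be given a set $\Gamma(u)$ of $r$ groups so that, for every set $F$ of at most $2k/d$ groups, fewer than $dq$ ports satisfy $|\Gamma(u)\cap F|\ge12\ell$.*

*Proof.* Arrange the groups in $r$ rows of length $q$. Let each port choose one group from each row, uniformly and independently.

Fix $F$ and a set $I$ of $dq$ ports. Then $\sum_{u\in I}|\Gamma(u)\cap F|$ is a sum of independent 0–1 variables with mean $d|F|\le2\ell dq$. By Fact 3 it reaches $12\ell dq$ with probability at most $2^{-12\ell dq}$. There are at most $2^k=2^{\ell dq}$ choices of $F$, and at most $(3d\rho)^{dq}\le2^{\ell dq}$ choices of $I$. So with positive probability no choice reaches this value. □

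We fix such $H$ and $\Gamma$. For convenience we divide all capacities by $E$. An edge of capacity $E$ is then called *wide*, and an edge of capacity $1/E$ is called *narrow*.

The *source part* of our networks has the following vertices:

- the source $s$;
- a set $A$ of $\lceil E/(20V)\rceil$ vertices;
- for each group $i$, a set $Y_i$ of $\lfloor V/(20k)\rfloor$ vertices, and one more vertex $x_i$.

There are wide edges from $s$ to all of $A$, and from all of $Y_i$ to $x_i$. There is also an edge for each pair in $A\times Y_i$. These pairs are the *cells* of group $i$.

The *sink part* is a disjoint copy of the source part, with the edges reversed and with $t$ in place of $s$. Its vertices are written with bars. Thus each cell has two edges, one in each part.

Let $h$ be the number of cells in a group, and let $n=kh$ be the total number of cells. The sets $Y_i$ together have between $V/40$ and $V/20$ vertices, and $E/(20V)\le|A|\le E/V$. Therefore

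$$E/800\le n\le E/20.\tag{3}$$

The two parts together have at most $6V/20+4$ vertices and at most $6n\le 6E/20$ edges.

The input is chosen at random. Each cell independently receives a Poisson number of *marks*, with mean $p=\lambda/(rh)$. Note that $np=\lambda q$. Both edges of a cell are wide if it has a mark, and both are narrow otherwise. All other capacities will be fixed. By (3) we have the following.

**Fact 4.** The narrow edges have total capacity at most $1/10$.

Let $w(u)$ be the total number of marks in the groups of $\Gamma(u)$. It is Poisson with mean $\lambda$. The port $u$ is *dry* if $w(u)=0$. If $u$ is not dry, then for some $i\in\Gamma(u)$ there are paths of wide edges from $s$ to $x_i$ and from $\bar x_i$ to $t$.

By averaging, it suffices in both theorems to consider a deterministic program that succeeds with probability at least $\beta$ on this random input. Cut its steps into $B=\lceil T/L\rceil$ *stages* of at most $L=\lfloor n/d^2\rfloor$ steps each. Since $L=\Omega(E)$ and $\rho$ is large, it suffices to prove

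$$B=\Omega(\rho^2).\tag{4}$$

We may assume $B\le V^2$, since otherwise (4) already holds.

A *trace* consists of a stage, a state at the start of that stage, and a possible sequence of answers to the reads of the stage. It determines which cells are read and what is printed in the stage.

An input *agrees* with a trace if it gives these answers when the stage is started in this state. We do not require that the actual run reach the state. Agreement depends only on the cells read in the trace. Conditioned on agreement, the other cells therefore keep their independent Poisson distributions.

**Fact 5.** Suppose that an event is attached to each trace, and that its probability conditioned on agreement is at most $\exp(-4S)$. Then, with probability at least $1-1/V$, none of the events attached to the traces of the actual run occurs.

*Proof.* Fix a stage and a state. Every input agrees with exactly one of their traces, and the event attached to that trace occurs with probability at most $\exp(-4S)$. There are at most $B2^S\le2^{3S}$ choices of stage and state. Finally, $2^{3S}\exp(-4S)\le2^{-S}\le1/V$. □

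## 4. The Lower Bound for a Phase

We now prove Theorem 1. To the source and sink parts we add two vertices $u$ and $\bar u$ for each port $u$. For every $i\in\Gamma(u)$ we add wide edges $(x_i,u)$ and $(\bar u,\bar x_i)$. For every pair $(u,v)\in H$ we add a *middle edge* $(u,\bar v)$ of capacity 1. The ten layers are

$$\{s\},\quad A,\quad \bigcup_i Y_i,\quad \{x_i\},\quad \{u\},\quad \{\bar u\},\quad \{\bar x_i\},\quad \bigcup_i\bar Y_i,\quad \bar A,\quad \{t\}.$$

We have added $2N$ vertices and $2Nr+m$ edges. By (1) and (2), the graph has at most $V$ vertices and at most $E$ edges.

Choose the constants as follows:

$$\lambda=\ln\frac{16}\beta,\qquad b=\left\lceil\frac{256\lambda}{\alpha\beta}\right\rceil,\qquad \theta=\frac{\exp(-\lambda)\,\lambda^{b-1}}{2\,(b-1)!},$$

$$d=26b,\qquad C=\left\lceil\frac{256\lambda d^2}{\theta^2}\right\rceil.$$

Thus $\Pr[w(u)=b-1]=2\theta$. Since $(b-1)!\ge((b-1)/3)^{b-1}\ge\lambda^{b-1}$, we also have $\theta\le\exp(-\lambda)$.

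Call a port *crowded* if $w(u)\ge b$, and *extreme* if it is dry or crowded. A middle edge is extreme if at least one of its ports is. Comparing successive Poisson probabilities gives

$$\Pr[u\text{ is crowded}]\le2\theta\sum_{j\ge1}(\lambda/b)^j\le4\theta\lambda/b.\tag{5}$$

So a typical port is crowded with probability much smaller than $\theta$. A port with one known mark, however, needs only $b-1$ more, while a port with no known mark may well be dry. The next lemma turns this into a statement about many ports at once. Its proof is given at the end of the section.

**Lemma 4.1.** *Fix a trace and numbers $a_u$ with $0\le a_u\le2/K$ and $\sum_u a_u\le1$. Let $Z$ be the sum of $a_u$ over the extreme ports. Conditioned on agreement with the trace,*

$$\Pr\Big[Z<\theta\sum_u a_u-\theta/2\Big]\le\exp(-4S).$$

**Lemma 4.2.** *With probability at least $1-1/V$, the following holds if the printed flow is legal. Every stage that prints a total amount $G$ on middle edges prints at least $\theta G/2-\theta\Delta$ on extreme middle edges.*

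*Proof.* Consider any trace that prints a total amount $G>0$ on middle edges. The *load* of a port $u$ is the amount it prints on middle edges leaving $u$, plus the amount it prints on middle edges entering $\bar u$. The loads sum to $2G$. Let the *core* consist of $K$ ports of largest load, with ties broken in a fixed way. Every other port has load at most $2G/K$.

Let $G_0$ be the amount printed on middle edges with both ports in the core. Charge the amount on each remaining middle edge to one of its ports outside the core. Let $a_uG$ be the total charged to $u$. The numbers $a_u$ depend only on the trace, and they satisfy

$$a_u\le2/K,\qquad\sum_u a_u=1-G_0/G.$$

Attach to the trace the event of Lemma 4.1. If this event does not occur, the amount printed on extreme middle edges is at least

$$GZ\ge\theta G/2-\theta G_0.$$

By Fact 5, with probability at least $1-1/V$ this holds for all stages of the actual run that have $G>0$. Stages with $G=0$ need no argument.

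Suppose now that the printed flow is legal. Since printed amounts are nonnegative, no stage prints more than 1 on any middle edge. Hence $G_0\le\Delta$ by Lemma 3.1. □

*Proof of Theorem 1.* The expected number of middle edges with a dry port is at most $2m\exp(-\lambda)=\beta m/8$. By (5), the expected number with a crowded port is at most $8\theta\lambda m/b\le\theta\alpha\beta m/32$. By Markov's inequality, each of the following statements fails with probability at most $\beta/4$:

(a) at most $m/2$ middle edges have a dry port;

(b) at most $\theta\alpha m/8$ middle edges have a crowded port.

Since $\beta/2+1/V<\beta$, there is an input on which the program succeeds and on which (a), (b) and the conclusion of Lemma 4.2 all hold. Fix this input.

We can send one unit simultaneously through every middle edge without a dry port, using wide edges elsewhere. By (a), the maximal value is at least $m/2$. So the printed flow has value at least $\alpha m/2$. This value equals the total amount printed on middle edges. Summing Lemma 4.2 over the stages, we find that the extreme middle edges carry at least

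$$\theta\alpha m/4-\theta\Delta B.$$

On the other hand, every path from $s$ to $t$ through a middle edge with a dry port contains a narrow edge. By Fact 4, such middle edges carry at most $1/10$ in total. By (b), the middle edges with a crowded port carry at most $\theta\alpha m/8$. Therefore

$$\Delta B\ge\frac{\alpha m}8-\frac1{10\theta}\ge\frac{\alpha m}{16},$$

because $m$ is large. By (2), $B\ge\alpha\rho^2/192$, which proves (4). □

*Proof of Lemma 4.1.* The *influence* of a group $i$ is the sum of $a_u$ over the ports $u$ with $i\in\Gamma(u)$. Let $F$ consist of the groups of two kinds:

- those in which the trace reads more than $h/d$ cells;
- those whose influence exceeds $\gamma=d/q$.

The trace reads at most $kh/d^2$ cells, so there are at most $k/d$ groups of the first kind. The influences sum to at most $r$, so there are at most $rq/d=k/d$ groups of the second kind. Thus Lemma 3.2 applies to $F$. Call a port $u$ *exceptional* if $|\Gamma(u)\cap F|\ge12\ell$. The sum of $a_u$ over the exceptional ports is at most $dq\cdot2/K=2/d$.

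Call a cell *free* if it is unread and its group is not in $F$. The set of free cells depends only on the trace and the numbers $a_u$. Condition on the numbers of marks in all the other cells, in any way that agrees with the trace. It suffices to prove the bound under this conditioning. The free cells remain independent.

*The mean of $Z$.* Recall that $12\ell=12r/d$. If $u$ is not exceptional, the groups of $\Gamma(u)$ contain at least

$$(1-12/d)(1-1/d)rh\ge(1-13/d)rh$$

free cells. So $w(u)=j+W$, where $j\ge0$ is fixed by the conditioning and $W$ is Poisson with a mean $\mu$ satisfying $(1-13/d)\lambda\le\mu\le\lambda$.

If $j=0$, then $u$ is dry with probability $\exp(-\mu)\ge\exp(-\lambda)\ge\theta$. If $j\ge1$, then $u$ is crowded with probability at least

$$\Pr[W=b-1]\ge(1-13/d)^{b-1}\cdot2\theta\ge\theta,$$

since $13/d=1/(2b)$. In both cases $u$ is extreme with probability at least $\theta$. Hence

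$$\mathbf EZ\ge\theta\Big(\sum_u a_u-2/d\Big)\ge\theta\sum_u a_u-\theta/4.\tag{6}$$

*The deviation of $Z$.* Expose the numbers of marks $X_1,X_2,\dots$ in the free cells one at a time. Changing one of them changes $Z$ by at most $\gamma$, because its group is not in $F$. Given $X_1,\dots,X_{i-1}$, put

$$\varphi(x)=\mathbf E[Z\mid X_1,\dots,X_{i-1},X_i=x],\qquad D_i=\varphi(X_i)-\mathbf E[Z\mid X_1,\dots,X_{i-1}].$$

Then $\sum_iD_i=Z-\mathbf EZ$, and $D_i$ has conditional mean zero. By independence, any two values of $\varphi$ differ by at most $\gamma$, so $|D_i|\le\gamma$. The conditional variance of $D_i$ is at most the conditional mean of $(\varphi(X_i)-\varphi(0))^2$. This is at most $p\gamma^2$, since $\Pr[X_i\ne0]\le p$.

For $|x|\le1$ we have $\exp(x)\le1+x+x^2$. So for $0\le\tau\le1/\gamma$,

$$\mathbf E[\exp(-\tau D_i)\mid X_1,\dots,X_{i-1}]\le\exp(\tau^2p\gamma^2).$$

There are at most $n$ free cells, and $np\gamma^2=\lambda d^2/q$. Multiplying these bounds and applying Markov's inequality gives

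$$\Pr[Z\le\mathbf EZ-\theta/4]\le\exp\left(-\frac{\tau\theta}4+\frac{\tau^2\lambda d^2}q\right).$$

Take $\tau=\theta q/(8\lambda d^2)$, which is at most $1/\gamma$. The right side becomes $\exp(-\theta^2q/(64\lambda d^2))$. This is at most $\exp(-4S)$ by the choice of $C$. Together with (6), it proves the lemma. □

## 5. Maximal Flows Printed with Repetitions

The preceding argument adds up the amounts printed in different stages, so it does not apply when repetitions are allowed. For Theorem 2 we build a network in which every maximal flow reveals which ports are dry. Each port is represented by a true and a false terminal. This is a familiar device from the simulation of circuits, which was carried out with flows in [11]. The final counting step resembles the one for non-occurring elements [13].

Take $\lambda=\beta/16$, $d=26$ and $C=\lceil4d/\lambda\rceil$. Let $\deg^+u$ and $\deg^-u$ be the numbers of pairs of $H$ that begin and end with $u$, respectively.

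To the source and sink parts we add, for each port $u$, four *terminals* $u^0,u^1,\bar u^0,\bar u^1$ and four *gates* $g_u^0,g_u^1,\bar g_u^0,\bar g_u^1$. The new edges are:

- $(s,g_u^0)$, $(g_u^0,u^0)$ and $(g_u^1,u^1)$, each of capacity $\deg^+u$;
- $(\bar g_u^0,t)$, $(\bar u^0,\bar g_u^0)$ and $(\bar u^1,\bar g_u^1)$, each of capacity $\deg^-u$;
- for each $i\in\Gamma(u)$, the wide edges $(x_i,g_u^1)$, $(x_i,\bar g_u^0)$, $(g_u^0,\bar x_i)$ and $(\bar g_u^1,\bar x_i)$;
- for each $(u,v)\in H$, the four middle edges from $\{u^0,u^1\}$ to $\{\bar v^0,\bar v^1\}$, each of capacity 1.

Edges of capacity zero are omitted. The graph is acyclic. We have added $8N$ vertices and at most $6N+4Nr+4m\le14E/20$ edges, so the size bounds hold. After multiplication by $E$, all capacities are positive integers at most $E^2$.

Put $z(u)=0$ if $u$ is dry, and $z(u)=1$ otherwise. The terminals $u^{z(u)}$ and $\bar u^{z(u)}$ are *right*, and the other terminals are *wrong*. A middle edge is right if both its ends are right. There are exactly $m$ right middle edges.

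**Lemma 5.1.** *In every maximal flow, a middle edge carries more than $1/2$ if and only if it is right.*

*Proof.* We first exhibit a flow. Send one unit through each right middle edge. A dry port is supplied through $(s,g_u^0)$ and drained through $(\bar g_u^0,t)$. Any other port is supplied and drained along wide paths through $g_u^1$ and $\bar g_u^1$.

In addition, for each port $u$ that is not dry, send $\deg^+u$ units from $s$ through $g_u^0$ and the sink part to $t$. Also send $\deg^-u$ units through the source part and $\bar g_u^0$ to $t$. The total value is

$$\Phi=m+\sum_{z(u)=1}(\deg^+u+\deg^-u).$$

Since $\Phi\le3m\le E$, no wide edge is overloaded, and the flow is legal.

Next we exhibit two cuts. Let $X$ consist of:

- $s$ and $A$;
- $Y_i$ and $x_i$ for each group $i$ that has a mark;
- $\bar Y_i$ and $\bar x_i$ for each group $i$ that has none;
- the gates $g_u^{z(u)}$ and $\bar g_u^{1-z(u)}$ for each port $u$.

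No wide edge leaves $X$. Indeed, if group $i$ has a mark, then every port $u$ with $i\in\Gamma(u)$ has $z(u)=1$. If $z(u)=0$, then no group of $\Gamma(u)$ has a mark.

Apart from narrow edges, the edges leaving $X$ are $(s,g_u^0)$ and $(\bar g_u^0,t)$ for $z(u)=1$, and the edges from gates into right terminals. The latter have total capacity $m$. By Fact 4, the cut $X$ has capacity at most $\Phi+1/10$.

Let $X'$ be $X$ together with all the terminals. In this cut, the edges from gates into right terminals are replaced by the edges from right terminals to gates. These also have total capacity $m$. So $X'$ has the same capacity as $X$.

A maximal flow has value at least $\Phi$. Hence, for each of the two cuts, the unused capacity of the leaving edges plus the flow in the entering edges is at most $1/10$. This has three consequences.

1. Any edge entering a wrong terminal $u^{1-z(u)}$ enters $X'$. So at most $1/10$ in total passes through these terminals.
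2. Any edge leaving a wrong terminal $\bar u^{1-z(u)}$ enters $X$. So at most $1/10$ in total passes through these terminals.
3. The edges from gates into right terminals leave $X$. So the middle edges together carry at least $m-1/10$.

Thus the middle edges that are not right carry at most $2/10$ in total. The $m$ right ones carry at least $m-3/10$ in total, so each of them carries at least $7/10$. □

*Proof of Theorem 2.* Say that a trace *names* $(u,v)\in H$ if it prints a value greater than $1/2$ for the edge $(u^0,\bar v^0)$. By Lemma 5.1, a successful run names exactly the pairs of $H$ whose ports are both dry.

Fix a trace, and let $I$ be the set of ports in the pairs that it names. Suppose that $|I|>K$. Put $F=\bigcup_{u\in I}\Gamma(u)$. Every $u\in I$ has $|\Gamma(u)\cap F|=r\ge12\ell$, and $|I|\ge dq$. So Lemma 3.2 gives $|F|>2k/d$.

The groups of $F$ therefore contain at least $2n/d-n/d^2\ge n/d$ unread cells. Conditioned on agreement, the probability that all ports of $I$ are dry is at most

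$$\exp(-pn/d)=\exp(-\lambda q/d)\le\exp(-4S).$$

By Fact 5, the probability that the run succeeds and has a stage with $|I|>K$ is at most $1/V$. By Lemma 3.1, a stage with $|I|\le K$ names at most $\Delta$ distinct pairs.

A port fails to be dry with probability at most $\lambda$. So the expected number of pairs containing such a port is at most $2\lambda m=\beta m/8$. By Markov's inequality, with probability at least $1-\beta/4$, at least $m/2$ pairs have both ports dry.

Since $\beta/4+1/V<\beta$, some successful run names at least $m/2$ pairs in all and at most $\Delta$ in each stage. Hence $B\ge m/(2\Delta)\ge\rho^2/24$, which proves (4). □

## 6. Conclusion

The space for a phase can be reduced from $O(E)$ to $O(V)$ words while the time stays nearly linear. We have shown that, for additive output, any further reduction by a power of $V$ costs a power of $V$ in time. This remains true if the depth is constant and only a constant fraction of the maximal flow is required.

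For the inputs of Sect. 4 the bound is attained in our model. Split the ports into classes of at most $\lfloor S/4\rfloor$ ports, using as few classes as possible. There are $O(\rho^2)$ ordered pairs of classes, and we make two passes over the cells for each pair.

The first pass records which ports of the two classes are dry. We then print one unit on each middle edge between the classes that has no dry port. The second pass routes the amount due at each of these ports through its first marked cell, using one more bit per port. This takes $S$ bits and $O(ER)$ reads, and the resulting value is within $1/10$ of maximal. A stronger bound therefore needs different inputs.

Three cases are not covered by our theorems: programs that overwrite their output or print negative corrections, blocking flows printed with repetitions, and programs that compute only the value of a maximal flow. The last case runs into the long-standing difficulty of proving polynomial tradeoffs for problems with a single output; see [17]. We also do not claim a matching algorithm for general networks when $S$ is much smaller than $V$.

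## Appendix

**Glossary**

| Term | Meaning |
|---|---|
| $B$ | the number of stages |
| cell | one of $n$ input positions; its two edges are wide if it has a mark and narrow otherwise |
| crowded port | a port $u$ with $w(u)\ge b$ |
| $\Delta$ | a bound on the number of pairs of $H$ among any $K$ ports |
| dry port | a port $u$ with $w(u)=0$ |
| extreme port | a dry or crowded port |
| $\Gamma(u)$ | the $r$ groups assigned to port $u$ |
| group | one of $k$ disjoint sets of $h$ cells |
| $H$ | the $m$ pairs of ports that define the middle edges |
| stage | a run of at most $n/d^2$ consecutive steps |
| trace | a stage, a starting state, and the answers to the reads of that stage |
| $w(u)$ | the number of marks in the groups of $\Gamma(u)$ |
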